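# A Counting Proof of Lookahead Pathology in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper Confidence bounds applied to Trees (UCT) can make worse decisions when it is given more time. The main theorem of Nguyen and Ramanujan (2024) states that this *lookahead pathology* occurs in critical win-loss games of critical rate 1, even with a perfect heuristic, when the budget $N$ and the exploration parameter satisfy $c\ge\sqrt{N^3/(2\log N)}$. We give a short, self-contained proof, with the same bound on $c$ and for every branching factor $b$. It rests on one count: on every level, the subtree of the optimal move has exactly one more winning node than the subtree of any other move. The proof also determines the size of the effect. Along an explicit sequence of budgets, decision accuracy falls from $1$ to $1/b+o(1)$, the accuracy of a random guess. It returns to $1$ whenever the search completes a level.

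## 1 Introduction

Monte-Carlo Tree Search (MCTS) chooses an action by growing a search tree and averaging the evaluations found in it. Its best-known version, UCT, finds an optimal action in the limit (Kocsis and Szepesvári 2006). The wait can be very long: Coquelin and Munos (2007) gave super-exponential lower bounds, whose proofs were later repaired and extended by Orseau and Munos (2024).

A separate question is whether additional search can do harm. For Minimax this has been known since the work of Beal (1980), Nau (1982) and Pearl (1983). Nguyen and Ramanujan (2024) raised the question for UCT and introduced critical win-loss games to study it. More recently, Ugadiarov et al. (2026) observed accuracy falling with the budget in tree search for language models.

The only earlier argument we know for the pathology theorem is the original one. It shows that a large $c$ makes the search breadth-first. It then solves a pair of recurrences for the density of winning nodes, computes their even and odd limits, and concludes that the estimates of good and bad moves approach each other. We keep the first step and shorten its proof to one application of convexity. We replace the density analysis with a one-line count, after which UCT's decision is a comparison of $b$ binomial variables.

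## 2 Background

### 2.1 Monte-Carlo Tree Search

UCT stores a visit count $n(u)$ and an average reward $\overline Q(u)$ for each node $u$. An iteration has three steps.

- **Selection:** Descend from the root. At a node $p$, take an unvisited child if there is one. Otherwise take a child $u$ that maximizes
$$\pm\,\overline Q(u)+c\sqrt{\frac{\log n(p)}{n(u)}},$$
with the plus sign if Max moves at $p$ and the minus sign if Min does.
- **Evaluation:** Stop at the first unvisited node below the root and evaluate it. A *perfect heuristic* returns its minimax value.
- **Backpropagation:** Add this reward to the average, and one to the count, of every node on the path, including the new one.

The *budget* is the number of iterations. When it is spent, UCT plays the child of the root with the best $\overline Q$. Unvisited children are tried in a fixed or random order that is independent of the game. Other ties may be broken arbitrarily. As in the original proof, rewards are scaled to $[0,1]$.

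### 2.2 Lookahead Pathology

The *decision accuracy* $\delta_t$ is the probability, over the game and the algorithm, that UCT plays an optimal move after $t$ iterations. UCT exhibits *lookahead pathology* within a budget of $N$ if more search lowers its accuracy, that is, if $\delta_{t'}<\delta_t$ for some $t<t'\le N$.

## 3 Critical Win-Loss Games

### 3.1 Game Tree Model

We need the model of Nguyen and Ramanujan only at critical rate $\gamma=1$. The players alternate, and every internal node has $b\ge2$ children. A node $u$ has value $v(u)=1$ if it is a win for Max and $v(u)=0$ otherwise. Values are generated from the top down.

- At a *forced node*, the player on move is losing, and all children inherit the node's value.
- At a *choice node*, the player on move is winning. One child, drawn uniformly and independently of all other draws, inherits the node's value. The other $b-1$ children get the opposite value.

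Only a choice node poses a decision, so by symmetry we take the root to be a Max choice node. It has one optimal child $s^*$, of value 1, and $b-1$ children of value 0. As in the original analysis, the game is deep enough that the search meets no terminal node. Reordering children does not change the law of the game, so we may assume that UCT tries unvisited children from left to right.

### 3.2 Counting Winning Nodes

By the two rules above, the values of the children of $u$ add up to
$$v(u)\ \text{ if Max moves at }u,\qquad v(u)+b-1\ \text{ if Min moves at }u. \tag{1}$$
For a child $s$ of the root, let *level $j$ of $s$* consist of the $b^j$ nodes that are $j$ plies below $s$. Min moves on the even levels. Summing (1) over one level after another shows that
$$\text{level } j \text{ of } s \text{ has exactly } v(s)+a_j \text{ nodes of value }1,\qquad a_j=(b-1)\sum_{\substack{0\le i<j\\ i\text{ even}}}b^i. \tag{2}$$

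Property (1) is familiar in query complexity, where it defines the *reluctant inputs* of an AND-OR tree (Saks and Wigderson 1986; see also Leonardos 2022). Nguyen and Ramanujan compare level sums in a different model, prefix value trees, to explain why that model is easy (their Proposition 1).

## 4 Results

### 4.1 Theoretical Analysis

We state the theorem with the relevant budgets made explicit. Let
$$m_d=1+b+\dots+b^d,\qquad t_d=b\,(m_d+b^d).$$

**Theorem 1.** *Run UCT with a perfect heuristic and $c\ge\sqrt{N^3/(2\log N)}$ on a critical win-loss game with $\gamma=1$. For budgets $t\le N$:*

*(a) If $t=b\,m_d$ with $d\ge0$, then $\delta_t=1$. In particular, $\delta_b=1$.*

*(b) If $t=t_d$ with $d\ge3$ odd, then $\delta_t<1$ and*
$$\delta_t=\frac1b+O\!\left(\frac{\log t}{\sqrt t}\right),$$
*where the implied constant depends only on $b$.*

*Hence UCT exhibits lookahead pathology for every $N\ge t_3$.*

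The bound on $c$ makes UCT visit siblings in rotation. At budget $b\,m_d$ it has therefore evaluated exactly the levels $0,\dots,d$, and by (2) the optimal move leads by $d+1$ in total reward. At budget $t_d$ it has also evaluated one child of each node on level $d$. This adds independent binomial noise of order $b^{d/2}$ to each total, which swamps the lead. Appendix A gives the full proof.

### 4.2 Discussion

The loss of accuracy occurs at the scale of the whole budget. Since $t_{d+1}=b+b\,t_d$, we have $t_{d+2}\le(b^2+1)t_d$ for $d\ge3$. So for every $N\ge t_3$, some budget between $N/(b^2+1)$ and $N$ has accuracy $1/b+O(\log N/\sqrt N)$, although $b$ iterations give accuracy 1.

The original statement does not say which budgets are compared, and some choice is necessary. First, $N$ cannot be too small. For $b\le t\le b(b+1)$, only levels 0 and 1 are seen, so $s^*$ is the only child of the root with average 1 and $\delta_t=1$. Second, part (a) shows that accuracy is not reduced at *every* large budget.

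This second point also marks a difference between the two proofs. The original argument ends by inferring bad decisions from $\overline Q(s^*)-\overline Q(s)\to0$. That inference needs a further step: at budget $b\,m_d$ the difference is $(d+1)/m_d$, which tends to zero, yet UCT is always right. Our proof bounds the accuracy directly and does not need the estimates to converge. For completeness, Appendix B derives their convergence from (2) as well, with no restriction on the form of the budget.

Finally, the reward scale matters little. Using rewards $\pm1$ is equivalent to halving $c$. For $N\ge4$, half the threshold for $N$ is at least the threshold for $N/2$. On that scale, (a) and (b) therefore hold for $t\le N/2$.

## 5 Conclusions

At critical rate 1, the optimal move is ahead by one node per level. An over-exploring UCT detects this lead when its last level is complete, and can lose it to sampling noise when that level is partly explored. We have not determined the accuracy at the remaining budgets. The argument also leaves open the case $\gamma<1$ and the small values of $c$ at which Nguyen and Ramanujan observe pathology experimentally.

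# Supplementary Material

## A Proof of Theorem 1

We use one outside fact, a consequence of Stirling's formula: for fixed $0<q<1$, a $\mathrm{Bin}(a,q)$ variable takes any given value with probability $O(a^{-1/2})$, uniformly in the value (Feller 1968, Chapter VII).

**UCT always selects a least-visited child.** This is clear while some child is unvisited. Otherwise, suppose two children of $p$ have $x$ and $y$ visits, with $1\le x<y$. Put $n=n(p)$, so that $2x+1\le n\le N$. Since $z^3/\log z$ increases for $z\ge2$, we have $c\sqrt{\log n}\ge\sqrt{n^3/2}$. By strict convexity of $z^{-3/2}$,
$$c\sqrt{\log n}\left(\frac1{\sqrt x}-\frac1{\sqrt y}\right)\ \ge\ \sqrt{\frac{n^3}{2}}\int_x^{x+1}\frac{dz}{2z^{3/2}}\ >\ \left(\frac{n}{2x+1}\right)^{3/2}\ \ge\ 1.$$
Averages differ by at most 1, so the child with fewer visits is preferred.

Consequently, a budget of $bx$ gives $x$ visits to each child of the root. Any other node with $1+bx$ visits spends the first on its own evaluation and gives $x$ to each child. Since $m_j=1+b\,m_{j-1}$, every node on level $d$ has exactly one visit at budget $b\,m_d$, and exactly two at budget $t_d$. In both cases the children of the root have equal counts, so UCT plays one with the largest total reward.

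**Part (a).** At budget $b\,m_d$, the evaluated nodes are those on levels $0,\dots,d$. By (2), the total of $s^*$ exceeds every other total by $d+1$. Thus $\delta_t=1$.

**Part (b).** At budget $t_d$, the leftmost child of each node on level $d$ has also been evaluated. Condition on all values down to level $d$, where Max moves because $d$ is odd. The new rewards are independent. Each is 0 below a node of value 0, and is 1 with probability $1/b$ below a node of value 1. By (2), after subtracting the common term $a_0+\dots+a_d$, the totals are
$$B_1+\xi+d+1\quad\text{for }s^*,\qquad B_2,\dots,B_b\quad\text{for the other moves}.$$
Here $B_i\sim\mathrm{Bin}(a_d,1/b)$ and $\xi\sim\mathrm{Bin}(1,1/b)$, all independent.

For odd $d\ge3$ we have $a_d\ge1+b^{d-1}>d+1$. So UCT errs on the event $B_1=\xi=0$, $B_2=a_d$. This event has positive probability, and hence $\delta_t<1$.

Let $M=\max(B_2,\dots,B_b)$. UCT is right if $B_1\ge M$ and wrong if $B_1+d+2<M$. Since $B_1$ is independent of $M$,
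$$\Pr[B_1\ge M]\ \le\ \delta_t\ \le\ \Pr[B_1>M]+(d+3)\max_k\Pr[B_1=k].$$
By symmetry, $\Pr[B_1>M]\le1/b\le\Pr[B_1\ge M]$. The last term in the display is $O(d/\sqrt{a_d})$, which is $O(\log t/\sqrt t)$ because $a_d$ and $t$ both have order $b^d$. ∎

## B On the Estimates at Arbitrary Budgets

This appendix is not used in the proof of Theorem 1. Here we assume that ties in selection are broken from left to right or by independent uniform draws.

**Proposition 1.** *In the setting of Theorem 1, let $s$ be a sub-optimal child of the root. The estimates after $N$ iterations satisfy $\mathbb E\,|\overline Q(s^*)-\overline Q(s)|\to0$ as $N\to\infty$.*

*Proof.* Fix $k$, and let implied constants depend on $b$ and $k$. Since UCT selects least-visited children, every node $u$ on level $k$ has between $x$ and $x+O(1)$ visits, for a deterministic integer $x=N/b^{k+1}-O(1)$. Let $Y_u\in[0,1]$ be the average of the first $x$ rewards that pass through $u$. These account for all but $O(1)$ of the rewards, so
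$$\overline Q(s^*)-\overline Q(s)=D+O(1/N),\qquad D=b^{-k}\Big(\sum_{u\text{ on level }k\text{ of }s^*}Y_u\ -\sum_{u\text{ on level }k\text{ of }s}Y_u\Big).$$

Condition on the values down to level $k$. Selection at and below $u$ uses only the statistics of the subtree of $u$. Hence the $Y_u$ are independent, and the law of $Y_u$ depends only on $v(u)$. By (2), the expectations in the two sums cancel except for one pair, so $|\mathbb E D|\le b^{-k}$. Each $Y_u$ has variance at most $1/4$, so $\operatorname{Var}D\le b^{-k}$. Therefore
$$\limsup_{N\to\infty}\ \mathbb E\,|\overline Q(s^*)-\overline Q(s)|\ \le\ b^{-k}+b^{-k/2}.$$
Letting $k\to\infty$ completes the proof. ∎
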